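# A Short Proof that Riemannian Accelerated Gradient Descent Avoids Saddle Points almost always

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Feng, Panageas and Wang [2022] says that Riemannian Accelerated Gradient Descent with variable step sizes converges to strict saddle points only from a null set of initial points. We give a proof that constructs no invariant manifold and uses no fixed point theorem. Two scalar inequalities show that two runs which stay near a saddle, and whose starting points differ along a direction of negative curvature, must coincide. Fubini's theorem does the rest. The proof allows degenerate and non-isolated saddles, and parameters that do not converge. The original proof shrinks the step size to make the update a local diffeomorphism. We need only a weaker condition, which excludes at most countably many step sizes, and we show by an example that it cannot be dropped.

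## 1 Introduction

The subject of this paper is the non-convex problem
$$\min_{x\in M} f(x),$$
where $M$ is a Riemannian manifold and $f$ is $C^2$, and its solution by the Riemannian Accelerated Gradient Descent (RAGD) of Zhang and Sra [2018]. Feng, Panageas and Wang [2022, Theorem 4] state that RAGD avoids strict saddle points from almost every initial point. Their motivating case is a product of simplices, where RAGD leads to an Accelerated Multiplicative Weights Update (A-MWU).

Results of this kind usually rest on invariant manifolds. The center-stable manifold theorem handles gradient descent with a constant step [Lee et al., 2016; Panageas and Piliouras, 2017; Lee et al., 2019] and the heavy-ball method [O'Neill and Wright, 2019; Sun et al., 2019]. Time-dependent updates have required new versions of that theorem. Panageas et al. [2019] and Feng et al. [2022] use the Lyapunov–Perron method. Dixit et al. [2023] treat Euclidean Nesterov methods whose momentum parameter converges. Muşat and Boumal [2026] prove a non-autonomous center-stable set theorem by graph transforms, and Chae and Kim [2026] apply it to schedule-free methods.

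These tools fit RAGD poorly. The stable manifold theorem of Feng et al. assumes linear parts that are diagonal in one basis and have no neutral direction. The theorem of Muşat and Boumal assumes one invariant splitting for all times. But the eigenvectors of the linearized RAGD update move with the parameters, and a singular Hessian produces neutral directions.

**Table 1: Proofs of saddle avoidance**

| | Acceleration | Parameters | Space | Local tool |
|---|---|---|---|---|
| O'Neill and Wright [2019] | yes | constant | Euclidean | stable manifold theorem |
| Dixit et al. [2023] | yes | convergent | Euclidean | stable manifold and Banach space theory |
| Muşat and Boumal [2026] | no | variable | Riemannian | graph transform |
| Feng et al. [2022] | yes | variable | Riemannian | Lyapunov–Perron method |
| This paper | yes | variable | Riemannian | two scalar inequalities |

A closed set is null as soon as it meets every line of one fixed direction at most once, so there is no need to construct the stable set. Our contributions are as follows.

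- We prove saddle avoidance for RAGD from a discrete maximum principle and an energy inequality. Only the Hessian is diagonalized, never the update.
- We make precise the restriction on the step size that the original proof imposes, weaken it, and show that the theorem fails without such a restriction.

Several ingredients are borrowed. Comparing two runs separated along a negative eigenvector is the coupling idea of Jin et al. [2017; 2018], who use it over a finite horizon for perturbed methods. The energy is the usual one for Nesterov's method, used also in [Jin et al., 2018]. Exponentially weighted suprema are standard in Perron's method. The passage from local to global follows Panageas and Piliouras [2017] and Lee et al. [2019], in the form given by Muşat and Boumal [2025]. What we add is the maximum principle, which makes a splitting of the state space unnecessary.

## 2 Preliminaries

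**Manifold and objective.** Throughout, $M$ is a smooth, second countable Riemannian manifold of dimension $d$, not necessarily complete. The function $f:M\to\mathbb R$ is $C^2$, with $\|\operatorname{Hess}f\|\le L$.

**Exponential and logarithmic map.** $\operatorname{Exp}_x(u)$ is the point reached at time 1 by the geodesic with initial velocity $u\in T_xM$. $\operatorname{Log}_x(v)$ is the shortest $u$ with $\operatorname{Exp}_x(u)=v$, where this is unique. It is smooth in $(x,v)$ near the diagonal.

**Strict saddle point.** This is a critical point $x^*$ at which $\operatorname{Hess}f(x^*)$ has a negative eigenvalue. Zero eigenvalues are allowed.

**Null sets.** A $C^1$ map between manifolds of equal dimension sends null sets to null sets. If its differential is invertible almost everywhere, then preimages of null sets are null too. Indeed, countably many open sets on which the map has a $C^1$ inverse cover almost all of its domain.

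**Regular step size.** We call $\alpha>0$ *regular* if the gradient step
$$F_\alpha(y)=\operatorname{Exp}_y(-\alpha\operatorname{grad}f(y))$$
has an invertible differential at almost every point of its domain.

## 3 Algorithm

Fix $\mu,\gamma_0>0$ and sequences $\beta_t>0$ and $0<c\le\alpha_t\le 1/L$, with $\alpha_t\mu<1$. The last condition is what makes $s_t\in(0,1)$ well defined by
$$s_t^2=\alpha_t\bar\gamma_{t+1},\qquad \bar\gamma_{t+1}=(1-s_t)\gamma_t+s_t\mu,\qquad \gamma_{t+1}=\frac{\bar\gamma_{t+1}}{1+\beta_t}.$$
Put $\theta_t=s_t\gamma_t/(\gamma_t+s_t\mu)$ and $\zeta_t=(1-s_t)\gamma_t/\bar\gamma_{t+1}$. Both lie in $(0,1)$. Since $s_t/\bar\gamma_{t+1}=\alpha_t/s_t$, RAGD reads
$$
\begin{aligned}
y_t&=\operatorname{Exp}_{x_t}\big(\theta_t\operatorname{Log}_{x_t}(v_t)\big),\\
x_{t+1}&=\operatorname{Exp}_{y_t}\big(-\alpha_t\operatorname{grad}f(y_t)\big),\\
v_{t+1}&=\operatorname{Exp}_{y_t}\Big(\zeta_t\operatorname{Log}_{y_t}(v_t)-\frac{\alpha_t}{s_t}\operatorname{grad}f(y_t)\Big).
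\end{aligned}\tag{1}
$$
The indexing is that of Zhang and Sra, whose algorithm the theorem concerns. Feng et al. print $\bar\gamma_t$ for $\bar\gamma_{t+1}$ when they recall the last line.

Write $(x_{t+1},v_{t+1})=\psi_t(x_t,v_t)$. As in [Feng et al., 2022], this is a dynamical system on $M\times M$. A run *converges to* $x^*$ if it is defined for all $t$ and $(x_t,v_t)\to(x^*,x^*)$.

We use three facts about the parameters. First, $\bar\gamma_{t+1}\ge s_t\mu$ gives
$$s_t\ge\alpha_t\mu\ge c\mu.\tag{2}$$
Second, $1-\theta_t=\bar\gamma_{t+1}/(\gamma_t+s_t\mu)$, so $\zeta_t(1-\theta_t)=\theta_t(1-s_t)/s_t$. In Euclidean space, (1) therefore becomes
$$y_t=x_t+\theta_t(v_t-x_t),\quad x_{t+1}=y_t-\alpha_t\nabla f(y_t),\quad v_{t+1}-x_{t+1}=\frac{1-s_t}{s_t}(x_{t+1}-x_t).\tag{3}$$
Third, both $\gamma_t$ and $\bar\gamma_{t+1}$ are at most $\gamma_t+s_t\mu$. Hence $\theta_t^2\le\alpha_t\gamma_t\le\alpha_t\bar\gamma_t=\alpha_ts_{t-1}^2/\alpha_{t-1}$ for $t\ge1$, and the momentum coefficient satisfies
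$$0\le m_t:=\theta_t\frac{1-s_{t-1}}{s_{t-1}}\le\sqrt{\alpha_t/\alpha_{t-1}}.\tag{4}$$

## 4 Saddle Avoidance Analysis

Near a saddle, the difference of two runs obeys Nesterov's recursion for a quadratic function, up to a small error. The following statement about sequences takes the place of a stable manifold theorem.

**Theorem 1.** *Let $H$ be a symmetric $d\times d$ matrix with $\|H\|\le L$, and let $V_-$ be the span of its eigenvectors with negative eigenvalues. There is $\epsilon=\epsilon(H,c,L)>0$ with the following property. Suppose $c\le\alpha_t\le1/L$ for $t\ge0$, and $0\le m_t\le\sqrt{\alpha_t/\alpha_{t-1}}$ for $t\ge1$. If a bounded sequence $(p_t)$ in $\mathbb R^d$ satisfies $p_{-1}=p_0\in V_-$ and*
$$p_{t+1}=(I-\alpha_tH)\big(p_t+m_t(p_t-p_{t-1})\big)+e_t,\qquad \|e_t\|\le\epsilon\max_{k\le t}\|p_k\|\qquad(t\ge0),\tag{5}$$
*then $p_t=0$ for all $t$.*

The idea is to discount the sequence at a rate slightly above 1. In a direction of negative curvature, look at the time when the discounted coordinate is largest. Momentum and gradient then both push outward, so only the error can stop further growth. In every other direction, the energy starts at zero and only the error can raise it. The sequence is thus bounded by a small multiple of itself.

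Applied to the difference of two runs, Theorem 1 gives the local result.

**Proposition 2.** *Every strict saddle is the center of a closed ball $B$ such that, for each $T\ge0$, the following set is null:*
$$Z_T(B)=\{(x_T,v_T):\ (x_t,v_t)\in B\times B\text{ for all }t\ge T\}.$$

The next statement carries these sets back to time 0.

**Proposition 3.** *If $\alpha_t$ is regular, then the preimage of a null set under $\psi_t$ is null.*

Countably many of the balls cover all strict saddles, and the main theorem follows.

**Theorem 4.** *Let the parameters be as in Section 3, with every $\alpha_t$ regular. Then the initial points $(x_0,v_0)\in M\times M$ from which RAGD converges to a strict saddle of $f$ form a null set.*

Complete proofs are in Appendix A.1.

These hypotheses are weaker than those used by Feng et al. They assume that $f$ is geodesically $\mu$-convex near its local minima, which we do not need. In their proof, they also take the step small enough for $\psi_t$ to be a local diffeomorphism of $M\times M$. This implies regularity: the first component of $\psi_t$ is $F_{\alpha_t}(y_t)$, and $y_t=x_t$ when $v_t=x_t$, so $DF_{\alpha_t}$ is then invertible everywhere. The next proposition shows that regularity is a mild condition, and that $\alpha_t<1/L$ alone cannot replace it.

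**Proposition 5.**

*(a) All but countably many $\alpha>0$ are regular.*

*(b) Suppose the sectional curvature is at most $\kappa\ge0$ and $\kappa\|\operatorname{grad}f\|^2\le\omega^2$. Then $\alpha$ is regular whenever $\alpha L+\alpha^2\omega^2/2<1$. In particular, all $\alpha<1/L$ are regular in non-positive curvature, and all small $\alpha$ are regular on a compact manifold.*

*(c) There are a complete surface, a smooth $f$ without local minima, and a constant step $\alpha<1/L$ for which RAGD converges to a strict saddle from a non-empty open set.*

Parts (a) and (b) are close to results of Muşat and Boumal [2025] for gradient descent. They obtain almost every step size on analytic manifolds, and intervals of step sizes that include $(0,1/L)$ on Hadamard manifolds. Proposition 5 is proved in Appendix A.2 and is not used for Theorem 4.

On a product manifold, $\operatorname{Exp}$, $\operatorname{Log}$ and $\operatorname{grad}$ are computed factor by factor. So the distributed algorithm is a special case.

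**Corollary 6.** *Under the hypotheses of Theorem 4 for $M=M_1\times\dots\times M_n$, componentwise RAGD with common parameters converges to a strict saddle only from a null set.*

On a product of open simplices $\Delta_1\times\dots\times\Delta_n$, the multiplicative form of RAGD is obtained by inserting into (1), on each factor $\Delta_i\subset\mathbb R^{d_i}$,
$$\operatorname{Exp}_x(u)_j=\frac{x_je^{u_j}}{\sum_kx_ke^{u_k}},\qquad \operatorname{Log}_x(y)_j=\ln\frac{y_j}{x_j}-\frac1{d_i}\sum_k\ln\frac{y_k}{x_k},$$
and the Shahshahani gradient $x_j(\partial_jf-\sum_kx_k\partial_kf)$. Let $\sigma$ be the map given on each factor by $\sigma(z)_j=e^{z_j}/\sum_ke^{z_k}$, where $\sum_jz_j=0$.

**Corollary 7.** *If $\|\nabla^2(f\circ\sigma)\|\le L$ and $c\le\alpha_t<1/L$, then this multiplicative algorithm converges to an interior strict saddle only from a null set.*

Indeed, under the diffeomorphism $\sigma$, the three formulas become vector addition, vector subtraction and $\nabla(f\circ\sigma)$. The algorithm is thus Euclidean RAGD for $f\circ\sigma$, and Theorem 4 and Proposition 5(b) apply.

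**Remark 8.** Feng et al. derive A-MWU from these formulas. Their pseudocode then simplifies the two gradient terms further, after which it is no longer an instance of (1). We do not analyze that variant.

**Remark 9.** If $M$ is complete and $\sup_t\alpha_t<1/L$, then convergence of $x_t$ to a critical point $x^*$ already implies $v_t\to x^*$. First, $(1-\alpha_tL)\operatorname{dist}(y_t,x^*)\le\operatorname{dist}(x_{t+1},x^*)$, so $y_t\to x^*$. Then
$$\operatorname{dist}(y_t,v_{t+1})\le\big(\operatorname{dist}(x_t,y_t)+\alpha_t\|\operatorname{grad}f(y_t)\|\big)/s_t\to0.$$

## 5 Conclusion

Saddle avoidance for RAGD needs only the uniqueness of a trapped run on each line of one fixed direction. That uniqueness comes from the two sides of (4). The lower bound on the momentum gives a maximum principle where the curvature of $f$ is negative, and the upper bound gives an energy inequality elsewhere. We use the lower bound $\alpha_t\ge c$, as Feng et al. do, so vanishing step sizes are not covered.

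## Appendix

### A.1 Missing Proofs

#### Proof of Theorem 1

Fix $\rho>1$ with $\rho<1+c|\lambda|$ for every negative eigenvalue $\lambda$ of $H$. Put $S=\sup_{t\ge0}\rho^{-t}\|p_t\|<\infty$, so that $\|e_t\|\le\epsilon S\rho^t$. Let $\xi_t$ be the coordinate of $p_t$ along a unit eigenvector with eigenvalue $\lambda$. We claim that
$$|\xi_t|\le C\epsilon S\rho^t\quad\text{for all }t\ge0,\qquad C=C(H,c,L).\tag{6}$$
Over an orthonormal eigenbasis this gives $S\le\sqrt d\,C\epsilon S$. So $S=0$ once $\epsilon<1/(\sqrt d\,C)$.

*Case $\lambda<0$.* Since $\xi_t$ is bounded, $\rho^{-t}|\xi_t|$ attains its maximum over $t\ge0$ at some time $t$. Choose the sign of the eigenvector so that $\xi_t\ge0$. Then $\xi_{t+1}\le\rho\xi_t$ and $\xi_{t-1}\le\xi_t$; the latter holds also for $t=0$, since $p_{-1}=p_0$. The momentum term in (5) is therefore non-negative, and
$$\rho\,\xi_t\ge\xi_{t+1}\ge(1+c|\lambda|)\,\xi_t-\epsilon S\rho^t.$$
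So the maximum is at most $\epsilon S/(1+c|\lambda|-\rho)$, which proves (6).

*Case $\lambda\ge0$.* Here $\xi_{-1}=\xi_0=0$. Put $N_0=0$ and
$$N_t=\big(\lambda\xi_t^2+(\xi_t-\xi_{t-1})^2/\alpha_{t-1}\big)^{1/2}\qquad(t\ge1).$$
Let $y=\xi_t+m_t(\xi_t-\xi_{t-1})$ and $z=(1-\alpha_t\lambda)y$. Expanding the squares gives
$$\lambda z^2+\frac{(z-\xi_t)^2}{\alpha_t}=\lambda\xi_t^2+\Big(\frac1{\alpha_t}-\lambda\Big)\big[(y-\xi_t)^2-(y-z)^2\big].$$
The right side is at most $N_t^2$, because $0\le\lambda\le1/\alpha_t$ and $m_t^2/\alpha_t\le1/\alpha_{t-1}$. (For $t=0$ it vanishes.) Also $|\xi_{t+1}-z|\le\epsilon S\rho^t$ and $\lambda+1/\alpha_t\le2/c$. The triangle inequality in $\mathbb R^2$ now gives
$$N_{t+1}\le N_t+\sqrt{2/c}\;\epsilon S\rho^t.$$
Summing twice,
$$N_t\le\sqrt{\frac2c}\,\frac{\epsilon S\rho^t}{\rho-1},\qquad |\xi_t|\le\frac1{\sqrt L}\sum_{k=1}^tN_k\le\sqrt{\frac2{cL}}\,\frac{\rho}{(\rho-1)^2}\,\epsilon S\rho^t.$$
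This proves (6). ∎

#### Proof of Proposition 2

Use normal coordinates centered at the saddle $x^*$, and put $H=\operatorname{Hess}f(x^*)$. To first order at the origin, $\operatorname{Exp}_x(u)=x+u$, $\operatorname{Log}_x(v)=v-x$ and $\operatorname{grad}f(y)=Hy$. Hence $D\psi_t(0)$ is the update (3) with $\nabla f(y)=Hy$.

Near the origin, the map (1) is $C^1$ jointly in $(x,v)$ and the coefficients $(\theta_t,\zeta_t,\alpha_t,\alpha_t/s_t)$. By (2), these coefficients stay in a compact box. By uniform continuity of the derivative, the Lipschitz constant of $\psi_t-D\psi_t(0)$ on $B\times B$ tends to 0 with the radius of $B$, uniformly in $t$.

Take two runs that stay in $B\times B$ for $t\ge T$. Let $p_t$ be the difference of their values of $x_t$, and $q_t$ the difference of their values of $v_t-x_t$. Given $\delta\in(0,1/4]$, by (2) and (3) we can choose $B$, independently of $T$, so that
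$$
\begin{aligned}
p_{t+1}&=(I-\alpha_tH)(p_t+\theta_tq_t)+r_t,\\
q_{t+1}&=\frac{1-s_t}{s_t}(p_{t+1}-p_t)+r_t',
\end{aligned}
\qquad \|r_t\|,\|r_t'\|\le\delta(\|p_t\|+\|q_t\|).\tag{7}
$$

Fix an eigenvector $u$ of $H$ with negative eigenvalue. Suppose the two states at time $T$ differ by a multiple of $(u,u)$. Then $p_T\in V_-$ and $q_T=0$.

Put $P_t=\max_{T\le k\le t}\|p_k\|$ and $K=4/(c\mu)>1$. By induction $\|q_t\|\le KP_t$, since the second line of (7) gives
$$\|q_{t+1}\|\le\tfrac K2P_{t+1}+2K\delta P_t\le KP_{t+1}.$$
Thus $\|r_t\|,\|r_t'\|\le2K\delta P_t$.

Set $p_{T-1}:=p_T$ and $r'_{T-1}:=0$, and substitute the second line of (7) into the first. This gives the recursion (5) for $t\ge T$, with $m_t$ as in (4) and
$$e_t=r_t+\theta_t(I-\alpha_tH)r'_{t-1},\qquad\|e_t\|\le6K\delta P_t.$$
Choose $\delta\le\epsilon/(6K)$. The sequence $p_t$ is bounded, so Theorem 1 gives $p_T=0$, and the two states coincide.

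So $Z_T(B)$ meets each line parallel to $(u,u)$ at most once. It is closed, because every $\psi_t$ is continuous on $B\times B$. By Fubini's theorem it is null. ∎

#### Proof of Proposition 3

If $\psi_t$ is a local diffeomorphism, as in [Feng et al., 2022], the proposition is immediate from Section 2. For the general case we use the classical fact that conjugate and focal points are isolated.

**Lemma 10.** *Let the matrix function $J$ solve $J''+RJ=0$ on an interval containing $0$, with $R(\tau)$ continuous and symmetric. Suppose $(J(0),J'(0))$ is $(0,I)$, or $(I,A)$ with $A$ symmetric. Then $\det J$ has finitely many zeros in each compact subinterval.*

*Proof.* The matrix $J^\top J'-J'^\top J$ is constant, hence zero. If the claim fails, there are $\tau_k\to\tau$ with $\tau_k\ne\tau$, and unit vectors $u_k\to u$ with $J(\tau_k)u_k=0$. Then $J(\tau)u=0$ and
$$\langle J'(\tau)u,(J(\tau_k)-J(\tau))u_k\rangle=-\langle J(\tau)u,J'(\tau)u_k\rangle=0.$$
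Dividing by $\tau_k-\tau$ and passing to the limit gives $J'(\tau)u=0$. So $Ju\equiv0$, contrary to the initial data. ∎

Let $E(p,u)=(p,\operatorname{Exp}_p(u))$, a smooth map from an open subset of $TM$ to $M\times M$. In a parallel orthonormal frame, $\tau D(\operatorname{Exp}_p)_{\tau u}$ solves the Jacobi equation with data $(0,I)$. By Lemma 10, $DE$ is singular at only countably many points of each ray, and hence only on a null set. So images and preimages of null sets under $E$ are null.

Split $\psi_t$ into the three stages $(x,v)\mapsto(y,v)\mapsto(y,v')\mapsto(x',v')$.

1. Reversing the geodesic from $x$ to $v$ gives a vector $u$ with $(v,x)=E(v,u)$ and $(v,y)=E(v,(1-\theta_t)u)$.
2. With $u=\operatorname{Log}_y(v)$, we have $(y,v)=E(y,u)$ and $(y,v')=E\big(y,\zeta_tu-\frac{\alpha_t}{s_t}\operatorname{grad}f(y)\big)$.
3. The last stage is $F_{\alpha_t}\times\mathrm{id}$.

In the first two stages, up to swapping the factors, the preimage of a null set $N$ lies in $E(\Phi^{-1}(E^{-1}(N)))$ for a $C^1$ diffeomorphism $\Phi$ of $TM$. This set is null. In the third stage, preimages of null sets are null because $\alpha_t$ is regular. ∎

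#### Proof of Theorem 4

By second countability, the interiors of countably many balls $B_i$ from Proposition 2 cover all strict saddles. A run that converges to a strict saddle stays in some $B_i\times B_i$ from some time $T$ on. Its initial point therefore belongs to
$$\bigcup_{i}\bigcup_{T\ge0}(\psi_{T-1}\circ\dots\circ\psi_0)^{-1}\big(Z_T(B_i)\big).$$
By Propositions 2 and 3, this is a countable union of null sets. ∎

### A.2 Parameters of RAGD

This section proves Proposition 5. Along the geodesic $\tau\mapsto F_\tau(y)$, in a parallel orthonormal frame, $J(\tau)=DF_\tau(y)$ solves the Jacobi equation with $J(0)=I$ and $J'(0)=-\operatorname{Hess}f(y)$.

**Proof of (a).** Cover the open domain of $(y,\alpha)\mapsto F_\alpha(y)$ by countably many compact products $Q\times[a,b]$ contained in it. Suppose uncountably many $\alpha$ are not regular. Then for one such product and one $\eta>0$, the set $\{y\in Q:\det DF_\alpha(y)=0\}$ has volume at least $\eta$ for infinitely many $\alpha\in[a,b]$. Since $Q$ has finite volume, some $y$ lies in infinitely many of these sets. This contradicts Lemma 10. ∎

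**Proof of (b).** Let $u$ be a unit vector, and suppose $j=\|Ju\|$ has a first zero $a\le\alpha$. On $[0,a)$ we have $j''\ge\langle J''u,Ju\rangle/j\ge-\omega^2j$. Let $j$ attain its maximum over $[0,a]$ at $b$. Either $b=0$ or $j'(b)=0$, and in both cases $j'(b)\ge-Lj(b)$. Taylor's formula gives the contradiction
$$0=j(a)\ge j(b)\,(1-\alpha L-\alpha^2\omega^2/2)>0.$$
∎

**Proof of (c).** We use a small patch of positive curvature to focus an open set of gradient steps onto a line. Take $\alpha_t=\beta_t=1$, $\mu=3/8$ and $\gamma_0=1/8$. Then $s_t=1/2$, $\gamma_t=1/8$ and $\theta_t=m_t=1/5$ throughout.

*A reference run.* On $\mathbb R^2$ with coordinates $(a,b)$, let $f_0=(a^2-b^2)/8$. The Euclidean run from $\bar x_0=\bar v_0=(1,0)$ has $\bar x_t=(a_t,0)$, where $a_0=1$, $a_1=3/4$ and
$$a_{t+1}=\tfrac9{10}a_t-\tfrac3{20}a_{t-1}.\tag{8}$$
Both characteristic roots lie in $(0,1)$, and by induction $a_{t+1}/a_t\in[1/2,3/4]$. So the points $\bar y_t=(\frac43a_{t+1},0)$ are distinct and tend to the origin. For $t\ge1$, the points $\bar x_t,\bar y_t,\bar v_t$ lie in $\Sigma=[0,3/4]\times\{0\}$. None of the changes below alters this run.

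*The metric.* Let $\chi\ge0$ be a smooth bump, even in $b$, positive at $(7/8,0)$ and supported within distance $1/16$ of that point. Use the complete metric $e^{-\eta b^2\chi}(da^2+db^2)$. The axis $b=0$ is still a unit speed geodesic, and the curvature along it is $\eta\chi$. For small $\eta>0$, the injectivity radius exceeds 1 and $\|\operatorname{Hess}f_0\|<1/2$. Points near $\Sigma$ are then still joined by straight minimizing segments.

*A local model at $\bar y_0=(1,0)$.* For $y$ near $\bar y_0$, put
$$h_0(y)=\min_{z\text{ near }3/4}\Big\{\tfrac12\operatorname{dist}(y,(z,0))^2+\tfrac z4\Big\}+\text{const},\qquad h_0(\bar y_0)=f_0(\bar y_0).$$
The minimum is nondegenerate, so $h_0$ is smooth, and $\operatorname{grad}h_0(y)=-\operatorname{Log}_y(z(y),0)$ at the minimizer $z(y)$. Thus a unit gradient step for $h_0$ sends a whole neighborhood of $\bar y_0$ into the axis.

The function $h_0$ is even in $b$ and equals $a/4$ plus a constant on the axis. So at $\bar y_0$ it has the same gradient as $f_0$, and
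$$\operatorname{Hess}h_0(\bar y_0)=\operatorname{diag}\big(0,\ \ell j'(\ell)/j(\ell)\big),\qquad\ell=1/4.$$
Here $j''=-\eta\chi j$, $j(0)=0$, $j'(0)=1$ along the segment from $\bar x_1$ to $\bar y_0$. For small $\eta$, the function $j$ is increasing, concave and not linear, so the second entry lies in $(0,1)$.

*A local model at $\bar y_2$.* Let $r=(3-\sqrt5)/4$, a root of $r^2=\frac32r-\frac14$. Put $h_2=a^2/8+\lambda b^2/2$ with $\lambda=1-5r/6\in(0,1)$. It agrees with $f_0$ to first order at $\bar y_2$.

*Gluing.* Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $\delta>0$, set
$$f(y)=f_0(y)+\sum_{i\in\{0,2\}}\phi\Big(\frac{\ln\|y-\bar y_i\|}{\ln\delta}\Big)\,(h_i-f_0)(y).$$
Then $f=h_i$ within distance $\delta^2$ of $\bar y_i$, and $f=f_0$ outside the two discs of radius $\delta$. On these discs $h_i-f_0$ vanishes to second order at the center. So $\nabla f=\nabla f_0+O(\delta)$ there, and $\operatorname{Hess}f$ is a convex combination of $\operatorname{Hess}f_0$ and $\operatorname{Hess}h_i$ plus $O(1/|\ln\delta|)$.

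For small $\delta$ we therefore have $\|\operatorname{Hess}f\|\le L$ for some $L\in[\mu,1)$, so $\alpha=1<1/L$. The origin is the only critical point, and it is a strict saddle. All other points $\bar y_t$ stay a positive distance from the two discs.

*Nearby runs.* Start near $(\bar x_0,\bar v_0)$, and now write $x_t=(a_t,b_t)$ for this run. Then $(x_1,v_1)$ is near $(\bar x_1,\bar v_1)$, and $b_1=0$ exactly. As long as the run stays close to the reference run, all later steps are the Euclidean steps (3). So (8) holds for $t\ge2$, and
$$b_3=(1-\lambda)\tfrac65b_2=rb_2,\qquad b_{t+1}=\tfrac32b_t-\tfrac14b_{t-1}\quad(t\ge3).$$
Hence $b_t=r^{t-2}b_2$ for $t\ge2$. These solutions tend to zero, and they stay uniformly close to the reference run if the initial point is close enough. By induction they describe the run for all time. Thus every run from a neighborhood of $(\bar x_0,\bar v_0)$ converges to the saddle. ∎
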